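# Optimality of gradient projection on the sphere for quadratic forms in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** For a quadratic form of norm at most one, gradient projection finds an $\varepsilon$-stationary point on the intersection of the sphere and a cone with $O(\varepsilon^{-2})$ operator–vector products. We prove that, in the worst case, no randomized algorithm accessing the operator through such products improves this order. This holds on orthants of dimension $O(\varepsilon^{-4})$ and on cones of positive semidefinite matrices of order $O(\varepsilon^{-4})$. On orthants of dimension at most $n$, the optimal number of products is $M=\min\{n,\varepsilon^{-2}\}$ up to a factor $\exp(O(\sqrt{\log M}))$, for large $M$. The same bounds hold for reaching projected gradient norm $\varepsilon$ in normalized nonconvex quadratic programs with nonnegativity constraints. We also show that finding a vector that refutes copositivity can require $\Omega(n)$ products, even when the violation has constant relative size.

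**Keywords** Gradient projection method on the sphere · Copositivity · Nonconvex quadratic programming · Oracle complexity

**Mathematics Subject Classification** 90C20 · 90C26 · 90C33 · 90C60

## 1 Introduction

Let $\mathcal K$ be a closed convex cone in a Euclidean space and let $A$ be a self-adjoint operator. We consider the problem

$$\min\{\langle Ap,p\rangle:\ p\in\mathcal K,\ |p|=1\}.\tag{1}$$

Its value is nonnegative exactly when $A$ is $\mathcal K$-copositive. Its stationary points solve a cone-complementarity problem, and on the orthant they are the Pareto eigenvectors of $A$ [2]. Testing copositivity on the orthant is co-NP-complete [3]. On the semidefinite cone there is a finitely terminating test based on a hierarchy of semidefinite programs [4].

Ferreira, Gao, Németh and Rigó [1] proposed to search for a negative value of (1) by gradient projection on the sphere, started from several points. Each iteration needs one product with $A$, and their Theorem 10 gives stationarity $\varepsilon$ after $O(\varepsilon^{-2})$ iterations. That bound is proved for general smooth functions. We ask whether another method can exploit the fact that the objective of (1) is quadratic.

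Earlier work suggests that it might. If $\mathcal K$ is the whole space, the Lanczos method gives residual $\varepsilon$ with $O(\varepsilon^{-1}\log n)$ products [5]. In unconstrained nonconvex optimization the order $\varepsilon^{-2}$ is optimal when only the gradient is Lipschitz [6]. Up to logarithms, it improves to $\varepsilon^{-7/4}$ with a Lipschitz Hessian and to $\varepsilon^{-5/3}$ with Lipschitz third derivatives [7]. The exponent $7/4$ has also been obtained under bound constraints, for scaled optimality conditions that differ from the projected gradient norm [8].

The known lower bounds do not settle the question. Those in [9–11] concern linear systems and eigenvalue problems, where faster rates are attainable. Computing a KKT point of a quadratic program is CLS-complete [12], even with two negative eigenvalues [13], but these results allow exponentially small tolerances.

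In this paper we show that the order $\varepsilon^{-2}$ is optimal for (1) on orthants of dimension $O(\varepsilon^{-4})$ and on semidefinite cones of the same order. The result covers every randomized algorithm that accesses $A$ by products, with exact answers and unlimited computation between them. We then treat smaller dimensions at the cost of a subpolynomial factor. On orthants, no algorithm is polynomially better in the worst case than the better of two simple methods: gradient projection and reading the whole matrix. The same conclusions hold for quadratic programs over the orthant. Thus the acceleration in [7] does not extend to the projected gradient norm under nonnegativity constraints, even if the Hessian is constant.

The proof draws on several known ideas.

- Chains that can be discovered only one link at a time underlie [6, 9].
- Hiding vectors in Gaussian matrices, and the reduction to orthonormal queries, come from [10].
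- A weak sparse signal can determine the optimum of a problem while escaping local algorithms, as in hidden community problems [14]. Query bounds for planted problems, related to our Theorem 3, appear in [15].
- Counters in symmetric networks appear in [16, 17], and gates made of weighted quadratic terms appear in [12].

Our construction combines these ideas in a counter that advances only when the next hidden vector is supplied. It reuses the same coordinates for many hidden vectors, and it has no approximate stationary point of any kind before its final state.

Section 2 describes the method and states the results. Section 3 studies hidden sparse vectors. The counter is constructed in Sect. 4 and transferred to the sphere in Sect. 5. The main theorems are proved in Sect. 6, and Sect. 7 records what remains open.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the $\ell_1$ norm and $\|\cdot\|$ for the operator norm. The dual cone of $\mathcal K$ is $\mathcal K^*$, and $P_{\mathcal K}$ is the projection onto $\mathcal K$. The symmetric matrices of order $n$ form the space $\mathcal S^n$, with positive semidefinite cone $\mathcal S^n_+$. The vector $\mathbf 1_I$ is the indicator of the set $I$, and $z^+$ is the positive part of $z$. The symbol $[E]$ equals one if the statement $E$ holds and zero otherwise.

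We fix a sufficiently small number $\delta$, and then a sufficiently small $\rho_0\le\delta^2$, both negative integer powers of two. The letters $c,C$ denote positive constants that depend only on these choices and may change from line to line. In Sect. 4.2, the constants implied by $O(\cdot)$ do not depend on $\delta$ or $\rho_0$.

## 2 Gradient projection and its complexity

In this section we define approximate stationarity, recall the upper bound and state our results.

**Definition 1** A point $z\in\mathcal K$ is an *$\eta$-KKT point of $(A,q)$* if some $y\in\mathcal K^*$ satisfies $\langle z,y\rangle=0$ and $|Az+q-y|\le\eta$.

**Definition 2** A unit vector $p\in\mathcal K$ is *$\varepsilon$-stationary* for (1) if there are $\lambda\in\mathbb R$, $x\in\mathcal K$ and $y\in\mathcal K^*$ with

$$\langle x,y\rangle=0,\qquad |p-x|\le\varepsilon,\qquad |Ap-\lambda p-y|\le\varepsilon .$$

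Let $g=Ap-\langle Ap,p\rangle p$. The usual condition $|p-P_{\mathcal K}(p-g)|\le\varepsilon$ implies Definition 2, with $x=P_{\mathcal K}(p-g)$ and $y=x-p+g$.

**Lemma 1** *Let $\|A\|\le1$ and $\varepsilon\le1/5$. If $p$ is $\varepsilon$-stationary, then for some $\lambda$ there is a unit $5\varepsilon$-KKT point of $(A-\lambda I,0)$ within distance $2\varepsilon$ of $p$.*

**Proof** We have $|\langle y,p\rangle|=|\langle y,p-x\rangle|\le\varepsilon(1+|\lambda|+\varepsilon)$. Hence $|\lambda|\le1+\varepsilon+\varepsilon(1+|\lambda|+\varepsilon)$, which gives $|\lambda|\le2$. Therefore $|Ax-\lambda x-y|\le4\varepsilon$, and $x/|x|$ is the required point. □

Assume $\|A\|\le1$, so that $|g|\le1$. Apply the method of [1] to $\frac12\langle Ap,p\rangle$ with step-size $2/5$. The formulas in [1] for the exponential map and the spherical projection give the next iterate

$$p'=\frac{P_{\mathcal K}(p-\beta g)}{|P_{\mathcal K}(p-\beta g)|},\qquad \beta=\frac{\tan(2|g|/5)}{|g|}\in\Big[\frac25,\frac12\Big],\tag{2}$$

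where $\beta=2/5$ if $g=0$. The following is the version of [1, Theorem 10] that we need.

**Proposition 1** *In (2), the point $p$ is $3|p'-p|$-stationary. The method finds an $\varepsilon$-stationary point with at most $\lceil9\varepsilon^{-2}\rceil$ products.*

**Proof** Put $r=|P_{\mathcal K}(p-\beta g)|$ and $w=rp'-p+\beta g$. Then $w\in\mathcal K^*$ and $\langle w,p'\rangle=0$. Also $1\le1+\langle w,p\rangle\le r\le\sqrt{5/4}$. The identity

$$g-\frac{1-r}{\beta}\,p-\frac w\beta=\frac r\beta\,(p-p')$$

proves the first statement, with $x=p'$ and $y=w/\beta$.

From $\langle w,p-p'\rangle\ge0$ we obtain $\beta\langle g,p-p'\rangle\ge(r+1)(1-\langle p,p'\rangle)\ge|p'-p|^2$. Consequently,

$$\langle Ap',p'\rangle-\langle Ap,p\rangle\le2\langle g,p'-p\rangle+2|p'-p|^2\le-2|p'-p|^2 .$$

The squared step lengths thus sum to at most one, which proves the second statement. □

By the first statement, our lower bounds also apply to the stationarity measure of [1] with this step-size, namely the spherical distance between $p$ and $p'$.

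An *algorithm* knows the cone and may choose query vectors $x$ adaptively, at random and anywhere in the space. It receives the exact products $Ax$, and all other computation is free. It must succeed with probability at least $1/2$ on every admissible instance. We consider the least number of products that suffices for each of the following tasks.

- $T_{\rm orth}(n,\varepsilon)$: find an $\varepsilon$-stationary point of (1), where $\|A\|\le1$ and $\mathcal K=\mathbb R^d_+$ with $d\le n$.
- $T_{\rm psd}(n,\varepsilon)$: the same task for $\mathcal K=\mathcal S^d_+$ with $d\le n$.
- $T_{\rm qp}(n,\varepsilon)$: given $q$, find $z\in\mathbb R^d_+$ with $|z-(z-Az-q)^+|\le\varepsilon$. Here $d\le n$, $\|A\|\le1$, $|q|\le1$, and $\frac12\langle Az,z\rangle+\langle q,z\rangle\ge-1$ on $\mathbb R^d_+$.

In the third task, projected gradient steps with step-size one, started at zero, need at most $\lceil2\varepsilon^{-2}\rceil$ products. Indeed, each step lowers the objective by at least half its squared length. Reading the matrix shows that $T_{\rm orth}$ and $T_{\rm qp}$ are at most $n$.

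**Theorem 1** *There are $c,C>0$ such that, if $0<\varepsilon\le c$ and $n\ge C\varepsilon^{-4}$, then each of $T_{\rm orth}(n,\varepsilon)$, $T_{\rm psd}(n,\varepsilon)$ and $T_{\rm qp}(n,\varepsilon)$ lies between $c\varepsilon^{-2}$ and $\lceil9\varepsilon^{-2}\rceil$.*

**Theorem 2** *There is $C>0$ such that, if $M=\min\{n,\varepsilon^{-2}\}\ge C$, then each of these three quantities is at least*

$$M\exp\big(-C\sqrt{\log M}\big).$$

*Moreover, $T_{\rm orth}(n,\varepsilon)$ and $T_{\rm qp}(n,\varepsilon)$ are at most $10M$.*

The last result is a by-product. It limits the total work of any search for a negative value, however the starting points are chosen.

**Theorem 3** *There are $c,C>0$ with the following property. Let $n\ge C$ and let $\mathcal K$ be $\mathbb R^n_+$ or $\mathcal S^n_+$. Consider the operators with $\|A\|\le1$ for which the value of (1) is at most $-c$. Any algorithm that finds $x\in\mathcal K$ with $\langle Ax,x\rangle<0$ on this class needs at least $cn$ products.*

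## 3 Sparse vectors hidden in Gaussian matrices

In this section we introduce the random matrices used in our instances. For integers $k\ge0$ and $S\ge2$, put

$$\rho=2^{-k}\rho_0,\qquad N=\rho^{-6}S,\qquad K=\rho N,\qquad a(x)=|x|_1/\sqrt K .$$

**Definition 3** A *key system* with parameters $(k,S)$ consists of the following data.

1. A graph of maximum degree at most three, whose at most $S^3$ vertices are called *cells*. Each cell $u$ has a coordinate set $\Omega_u$ with between $N$ and $\delta^{-2k}N$ elements.
2. At most $S$ *keys* in each cell. A key $\pi$ in $u$ has a *window* $I_\pi\subseteq\Omega_u$ with $N$ elements. The windows of two keys in the same cell share at most $\delta^2N$ elements.
3. A graph on the keys, of maximum degree at most three. Adjacent keys lie in adjacent cells, and a key has at most two neighbours in any one cell.

For a key $\pi$ in $u$, let $\xi_\pi\in\mathbb R^{\Omega_u}$ vanish outside $I_\pi$. Each coordinate in $I_\pi$ equals $K^{-1/2}$ with probability $\rho$ and is zero otherwise. Put $v_\pi=\xi_\pi-\mathbb E\xi_\pi$, so that

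$$|v_\pi-\xi_\pi|=\sqrt\rho\le\delta,\qquad |v_\pi|\le\rho^{-1/2}.\tag{3}$$

Let $V_u$ be the matrix whose columns are the vectors $v_\pi$ of the keys in $u$. For adjacent cells define

$$M_{uu'}=\sum_{\pi\text{ in }u,\ \pi'\text{ in }u',\ \pi\sim\pi'}v_\pi v_{\pi'}^\top+G_{uu'},\qquad M_{u'u}=M_{uu'}^\top,\tag{4}$$

where the entries of $G_{uu'}$ have law $\mathcal N(0,144/N)$. All these random choices are independent, with one Gaussian matrix for each edge.

### 3.1 Basic estimates

**Lemma 2** *With probability at least $0.9$, the following statements hold for all cells $u$, keys $\pi$ in $u$, edges $uu'$ and vectors $x,x'$.*

(i) $|\xi_\pi|^2=a(\xi_\pi)\in[1-\delta,1+\delta]$.

(ii) *$\|V_u\|\le2$, and $|V_u^\top x|\le R\,a(x)+3|x|/R$ for $R\in\{100,1/\delta\}$.*

(iii) *If $x$ is supported in $I_\pi$, then $|V_{u,-\pi}^\top x|\le2\delta|x|$, where $V_{u,-\pi}$ is $V_u$ without the column $v_\pi$.*

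(iv) *$\|G_{uu'}\|\le C^{k+1}$ and $|\langle x,G_{uu'}x'\rangle|\le\delta\,(|x|+a(x))(|x'|+a(x'))$.*

**Proof** Item (i) follows from the Chernoff bound and a union bound over at most $S^4$ keys.

Fix a unit vector $\zeta$ and put $Z=V_u\zeta$. The variances $s_i^2=\mathbb EZ_i^2$ satisfy $s_i^2\le1/N$ and $\sum_is_i^2\le1$. Also $\mathbb EZ_i^4\le3s_i^4+s_i^2/K$, so $\sum_i\mathbb EZ_i^4\le4/K$. Let $\mathcal B_R$ be the cube $\{z:\max_i|z_i|\le R/\sqrt K\}$. Since $\operatorname{dist}(Z,\mathcal B_R)^2\le KR^{-2}\sum_iZ_i^4$, we obtain

$$\mathbb E|Z|\le1,\qquad \mathbb E\operatorname{dist}(Z,\mathcal B_R)\le2/R,\qquad \mathbb E|Z_{I_\pi}|\le\delta\quad\text{if }\zeta_\pi=0 .$$

The last inequality uses the bound on intersections of windows.

The three quantities inside these expectations are convex functions of $V_u$, and they are $1$-Lipschitz in the Frobenius norm. The entries of $V_u$ are independent and lie in intervals of length $K^{-1/2}$. By convex Lipschitz concentration [18, Theorem 6.10], each quantity exceeds its mean by $t$ with probability at most $\exp(-Kt^2/2)$.

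Take $t=\delta/2$ and use $\delta/10$-nets of the relevant unit spheres, each with at most $(30/\delta)^S$ points. Since $K=\rho^{-5}S$, the total failure probability is as small as we wish when $\rho_0$ is small. We first get $\|V_u\|\le2$. The other quantities are then $2$-Lipschitz in $\zeta$, so for all admissible unit $\zeta$ they are at most $3/R$ and $2\delta$, respectively. Taking inner products with $x$ proves (ii) and (iii).

A standard Gaussian $d\times d'$ matrix has norm greater than $\sqrt d+\sqrt{d'}+t$ with probability at most $e^{-t^2/2}$ [19]. This gives the first bound in (iv). By a union bound it also shows, with probability as close to one as required, that all $K\times K$ submatrices of all $G_{uu'}$ have norm at most

$$C\sqrt{\rho\log(e\delta^{-2k}/\rho)}\le\delta .$$

Sort the coordinates of $x$ by decreasing absolute value and cut them into groups of size $K$. The Euclidean norms of these groups sum to at most $|x|+a(x)$. Doing the same with $x'$ proves (iv). □

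### 3.2 The speed of discovery

We give the algorithm a stronger oracle. In round $t$ it chooses a vector $x_u^t$ for every cell and receives $M_{uu'}x_{u'}^t$ for all ordered pairs of adjacent cells. Let $U_u^t$ be the span of $x_u^1,\dots,x_u^t$. A key $\pi$ in $u$ is *exposed at time $t$* if

$$|P_{U_u^t}v_\pi|>\sqrt\rho .$$

**Lemma 3** *Suppose that one vector $v_{\pi_0}$ is revealed in advance. With probability at least $0.9$, for every $t\le S$, all keys exposed at time $t$ are within graph distance $t-1$ of $\pi_0$. If no vector is revealed, then with probability at least $0.9$ no key is exposed at time $S$.*

**Proof** We may assume that the queries in each cell are orthonormal. Indeed, we can orthogonalize them and replace redundant queries by new unit vectors, which only enlarges the spaces $U_u^t$.

Fix a key $\pi$ in a cell $u$ whose vector $v=v_\pi$ is not revealed. Let $\mathcal E$ be the event that, for some $t\le S$, the key $\pi$ is exposed at time $t$ although none of its neighbours is exposed at time $t-1$. We prove that

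$$\mathbb P(\mathcal E)\le3\exp(-\rho^4N/20).\tag{5}$$

Since $\rho^4N=\rho^{-2}S$, the lemma then follows by a union bound and induction on $t$.

*The observations.* Condition on the randomness of the algorithm, on all other key vectors, and on the Gaussian matrices of edges not containing $u$. For each of the at most three edges $e=uu'$, the unknown part of $M_{uu'}$ is $H_e=vw_e^\top+G_{uu'}$. Here $w_e$ is the sum of the vectors of the neighbours of $\pi$ in $u'$.

Given the earlier answers, the answers for $e$ in round $t$ are determined by

$$(I-P_{U_u^{t-1}})H_ex_{u'}^t\qquad\text{and}\qquad(I-P_{U_{u'}^{t}})H_e^\top x_u^t .$$

Conditionally on $v$ and the past, the block of $G_{uu'}$ between the orthogonal complements of the earlier queries is still Gaussian. The two displayed vectors use disjoint sets of its entries in suitable orthonormal bases. They therefore have the same joint conditional law as the corresponding projections of

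$$Y_{e,t}=\alpha_{e,t}v+\frac{12}{\sqrt N}\,g,\qquad Z_{e,t}=\langle v,x_u^t\rangle w_e+\frac{12}{\sqrt N}\,g',\qquad \alpha_{e,t}=\langle w_e,x_{u'}^t\rangle,$$

where $g,g'$ are fresh standard Gaussian vectors. We may thus suppose that the algorithm observes $Y_{e,t}$ and $Z_{e,t}$.

*A change of measure.* Apart from independent noise, $Z_{e,t}$ is equivalent to a scalar

$$y_{e,t}=\tfrac1{12}\sqrt N\,|w_e|\langle v,x_u^t\rangle+\mathcal N(0,1).$$

Adding pure noise scalars if necessary, we obtain a vector $y\in\mathbb R^{3S}$. By (3) and orthonormality, the squares of the conditional means sum to at most $N/\rho^2$. The squared norm of the noise exceeds $N$ with probability at most $e^{-N/8}$. Outside this event, $|y|^2\le4N/\rho^2$.

Let $\mathbb P_0$ be the law of the process in which the $y_{e,t}$ are replaced by fresh $\mathcal N(0,\omega^2)$ variables, where $\omega^2=4N/(3S\rho^2)$. The conditional laws of the $Y_{e,t}$ are unchanged. When $|y|^2\le4N/\rho^2$, the density of the true law with respect to $\mathbb P_0$ is at most

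$$\omega^{3S}e^{|y|^2/(2\omega^2)}\le(4\rho^{-8})^{3S/2}\le e^{\rho^5N}.$$

Hence

$$\mathbb P(\mathcal E)\le e^{-N/8}+e^{\rho^5N}\,\mathbb P_0(\mathcal E).\tag{6}$$

*The posterior under $\mathbb P_0$.* Let $\tau$ be the first $t\le S$ with $\sum_{s\le t}\sum_e\alpha_{e,s}^2>9\rho$, and put $\tau=S$ if there is none. If no neighbour of $\pi$ is exposed at time $t-1$, then

$$\sum_{s<t}\sum_e\alpha_{e,s}^2=\sum_{e=uu'}|P_{U_{u'}^{t-1}}w_e|^2\le9\rho ,$$

so $t\le\tau$. Thus $\mathcal E$ implies $|P_Uv|>\sqrt\rho$, where $U=U_u^\tau$. The space $U$ is determined by the observations made before round $\tau$.

Keep only those observations. Add one further observation $Y=\alpha v+12g/\sqrt N$, with $\alpha$ chosen so that the squares of all the coefficients sum to exactly $9\rho$. The likelihood of $v$ is then proportional to

$$\exp\Big(\frac N{144}\Big(\langle L,v\rangle-\frac{9\rho}2|v|^2\Big)\Big),\qquad L=\alpha Y+\sum_{t<\tau}\sum_e\alpha_{e,t}Y_{e,t}.$$

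In particular, the posterior law of $v$ is a product measure.

Each coefficient is chosen before the noise that it multiplies, and the sum of their squares is deterministic. Successive conditioning in the characteristic function shows that, given $v$, the vector $L-9\rho v$ is centred Gaussian with covariance $(9\rho\cdot144/N)I$. Therefore the posterior probabilities $p_i$ of the events $(\xi_\pi)_i\ne0$, for $i\in I_\pi$, are independent and identically distributed.

Each $p_i$ comes from testing between two Gaussian laws whose means are $1/4$ of a standard deviation apart. Let $r$ be their likelihood ratio, and let $\mathbb E'$ denote expectation under the law corresponding to $(\xi_\pi)_i=0$. Then

$$\mathbb E(p_i-\rho)^2=\rho^2(1-\rho)^2\,\mathbb E'\frac{(r-1)^2}{\rho r+1-\rho}\le\rho^2(e^{1/16}-1)\le\frac{\rho^2}{15}.$$

The posterior mean $\bar v$ satisfies $|\bar v|^2=K^{-1}\sum_i(p_i-\rho)^2$. Hoeffding's inequality gives

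$$\mathbb P_0\big(|\bar v|>\sqrt\rho/2\big)\le e^{-\rho^4N/16}.$$

Given the observations, $U$ is fixed and has dimension at most $S$. The coordinates of $v-\bar v$ are independent, centred and confined to intervals of length $K^{-1/2}$. Hoeffding's inequality on a $1/2$-net of the unit sphere of $U$ gives

$$\mathbb P_0\big(|P_U(v-\bar v)|>\sqrt\rho/2\big)\le5^Se^{-\rho^2N/8}.$$

These two estimates and (6) imply (5) when $\rho_0$ is small. □

## 4 A quadratic program that counts

In this section we construct a quadratic program whose approximate KKT points are all correlated with a key far from the revealed one. For $k=0$ the keys form a single chain, which suffices for Theorem 1. For $k\ge1$, a counter with $k$ digits makes the chain pass through the same cells many times.

### 4.1 Construction

Let $m=\delta^{-2}$, let $b$ be a positive integer power of $m$, and let $P\ge2kb+4$ be even. Put $S=b^kP$.

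An *address* is an integer $\alpha\in\{0,\dots,b^k-1\}$. Its digits in base $b$ are $\alpha_1,\dots,\alpha_k$, starting with the least significant one. We write $\alpha^{(\ell)}$ for the address obtained by setting the first $\ell$ digits to zero.

**Cells and weights.** Start with a cycle of $P$ cells, each of level $0$ and weight $1$. Among $P/2$ consecutive cells of the cycle, choose distinct cells $f_0$, $f_{b^k}$ and $f(\ell,j)$, for $1\le\ell\le k$ and $1\le j<b$.

Put $B=\delta^{-3}$ and $W_0=P$. For $\ell=1,\dots,k$, add the following objects of level $\ell$.

- Scalar *selectors* $\sigma_{\ell j}$, for $0\le j<b$, each of weight $BW_{\ell-1}$.
- Scalar *detectors* $o_{\ell j}$, for $1\le j<b$, each of weight $B^2W_{\ell-1}$.
- *Legs* $(\ell,j)$, for $1\le j<b$. A leg is a path of new cells with weights $1,2,4,\dots$, ending at the first weight that is at least $B^3W_{\ell-1}$. Its first cell is joined to $f(\ell,j)$, and its last cell is its *tip*.

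Here $W_\ell$ is the total weight of all objects of level at most $\ell$. We have $W_\ell\le7bB^3W_{\ell-1}$, and hence

$$W_k\le C^kS.\tag{7}$$

We denote the weight and level of a cell $u$ by $w_u$ and $\ell(u)$. Since $7B^3\le b^5$, each leg has at most $1+\log_2(b^{6k}P)\le5P$ cells. There are thus at most $P+5kbP\le S^3$ cells.

**Windows.** Let $\Theta=\mathbb F_b\times\mathbb F_m$. Let $\Theta_0,\dots,\Theta_{b-1}$ be the graphs of the $b$ maps $\mathbb F_b\to\mathbb F_m$ that are linear over $\mathbb F_m$. Each has $b$ elements, and any two share $b/m$ elements. A cell of level $\ell$ has the coordinate set

$$\Omega_u=\Theta_0^{\,\ell}\times\Theta^{k-\ell}\times\{1,\dots,\rho^{-6}P\}.$$

It has one key $(u,\alpha)$ for each address with $\alpha=\alpha^{(\ell)}$. The window of this key is

$$\Theta_{\alpha_1}\times\dots\times\Theta_{\alpha_k}\times\{1,\dots,\rho^{-6}P\}.$$

**The graph of keys.** For $1\le\alpha<b^k$, let $\ell$ be the position of the first nonzero digit of $\alpha$. Let $L(\alpha)$ be the leg $(\ell,\alpha_\ell)$, and put $f_\alpha=f(\ell,\alpha_\ell)$. The cells $f_\alpha$ and $f_{\alpha+1}$ are distinct for every address $\alpha$. We add two kinds of edges.

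- For every address $\alpha$, take the arc from $f_\alpha$ to $f_{\alpha+1}$ that contains the unused half of the cycle. Join consecutive keys of address $\alpha$ along this arc. We call this path the *route* of $\alpha$.
- For $\alpha\ge1$, join consecutive keys of address $\alpha^{(\ell)}$ along $L(\alpha)$, where $\ell$ is the level of this leg. Join the first of them to both $(f_\alpha,\alpha-1)$ and $(f_\alpha,\alpha)$.

The pair $(L(\alpha),\alpha^{(\ell)})$ determines $\alpha$, so the degree conditions of Definition 3 hold. We have obtained a key system in which the routes are linked in the order of their addresses. Each route has at least $P/2$ edges. Therefore the keys $\pi_0=(f_0,0)$ and $\pi_*=(f_{b^k},b^k-1)$ satisfy

$$\operatorname{dist}(\pi_0,\pi_*)\ge S/2.\tag{8}$$

**The objective.** Each cell carries a vector $x_u\in\mathbb R_+^{\Omega_u}$ and a scalar $s_u\ge0$. The selectors and detectors are nonnegative as well. Write $a_u=a(x_u)$, which is linear on the orthant, and let $a_{\ell j}$ be its value at the tip of the leg $(\ell,j)$. Let $x_u^{\ell j}$ be the restriction of $x_u$ to the coordinates whose $\ell$-th component is outside $\Theta_j$.

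Put $\Gamma=10^7$. For a parameter $h\ge0$, with the convention $o_{\ell0}=h$, define

$$\begin{aligned}
F={}&\sum_uw_u\Big(\frac{|x_u|^2}{40}+\frac{h a_u}{20}+\frac\Gamma2(a_u+s_u-h)^2\Big)\\
&-\sum_{\text{edges }uu'}\min\{w_u,w_{u'}\}\langle x_u,M_{uu'}x_{u'}\rangle-h\langle v_{\pi_0},x_{f_0}\rangle\\
&+\sum_{\ell=1}^kB^2W_{\ell-1}\sum_{j=1}^{b-1}o_{\ell j}\Big(\frac{o_{\ell j}}2+\frac h2-a_{\ell j}\Big)\\
&+\sum_{\ell=1}^kBW_{\ell-1}\sum_{j=0}^{b-1}\sigma_{\ell j}\Big(\frac{\sigma_{\ell j}}2+\frac h4-o_{\ell j}+\frac1\delta\sum_{i>j}o_{\ell i}\Big)\\
&+\frac1{\delta^2}\sum_{\ell=1}^k\sum_{j=0}^{b-1}\sigma_{\ell j}\sum_{\ell(u)<\ell}w_u\,a(x_u^{\ell j}).
\end{aligned}\tag{9}$$

The legs store the digits, and the detectors and selectors read them. The last line penalizes coordinates outside the windows of the current address.

Multiply each variable by the square root of its weight and collect the results in a vector $z\ge0$. Up to a multiple of $h^2$, we then have

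$$F=\tfrac12\langle Qz,z\rangle+h\langle q,z\rangle$$

with $Q$ symmetric. The only random part of $q$ is $v_{\pi_0}$. A product with $Q$ can be computed from one round of the oracle in Sect. 3.2.

On the event of Lemma 2, with a suitable $C\ge20$,

$$\dim z\le C^{k+1}bPS,\qquad\|Q\|\le\Lambda:=C^{k+1}b,\qquad|q|\le H:=C^{k+1}\sqrt S.\tag{10}$$

To see this, note that the functionals $a$ and the matrices $M_{uu'}$ have norm at most $C^{k+1}$. Each cell interacts with at most three cells and one detector, and rescaling multiplies these interactions by factors at most one. The selector–detector block of each level has norm at most $1+b/\delta$. In the last line of (9), each of the $kb$ selectors contributes a column of norm at most $C^{k+1}$, because $\sum_{\ell(u)<\ell}w_u\le W_{\ell-1}$. The bound on $q$ follows from (7), and the dimension bound follows from the number of cells.

### 4.2 Properties of approximate KKT points

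Throughout this subsection we assume the conclusions of Lemma 2. Let $z$ be an $\eta$-KKT point of $(Q-\lambda I,hq)$ on the orthant.

For any one of the variables $\zeta\in\{x_u,s_u,o_{\ell j},\sigma_{\ell j}\}$, let $D_\zeta$ be the gradient of (9) with respect to $\zeta$, divided by the weight of $\zeta$. All weights are at least one, so there is an error $e_\zeta$ with

$$D_\zeta-\lambda\zeta+e_\zeta\ge0,\qquad\langle\zeta,D_\zeta-\lambda\zeta+e_\zeta\rangle=0,\qquad|e_\zeta|\le\eta.\tag{11}$$

Put $\psi_u=h/20+\Gamma(a_u+s_u-h)$. Then

$$\begin{aligned}
D_{x_u}&=\frac{x_u}{20}+\frac{\psi_u-\chi_u}{\sqrt K}\mathbf 1+\mu_u-\sum_{u'\sim u}c_{uu'}M_{uu'}x_{u'}-[u=f_0]\,hv_{\pi_0},\\
D_{s_u}&=\psi_u-\frac h{20},\\
D_{o_{\ell j}}&=o_{\ell j}+\frac h2-a_{\ell j}+\frac1B\Big(\frac1\delta\sum_{i<j}\sigma_{\ell i}-\sigma_{\ell j}\Big),\\
D_{\sigma_{\ell j}}&=\sigma_{\ell j}+\frac h4-o_{\ell j}+\frac1\delta\sum_{i>j}o_{\ell i}+r_{\ell j}.
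\end{aligned}\tag{12}$$

Here $c_{uu'}\in\{1/2,1\}$ and $0\le r_{\ell j}\le\delta\max_ua_u$. We have $0\le\chi_u\le o_{\ell j}/B$ if $u$ is the tip of $(\ell,j)$, and $\chi_u=0$ otherwise. The nonnegative vector $\mu_u$ has coordinates

$$\mu_u(\omega)=\frac1{\delta^2\sqrt K}\sum_{\ell>\ell(u)}\sum_j\sigma_{\ell j}\,[\omega_\ell\notin\Theta_j].$$

**Lemma 4** *If $\lambda\le1/40$, then all of $|x_u|,a_u,s_u,o_{\ell j},\sigma_{\ell j}$ are $O(h+\eta)$. Moreover,*

$$\langle Qz,z\rangle\ge|z|^2/40\qquad\text{for all }z\ge0.\tag{13}$$

**Proof** Define $\nu_u\ge0$ by $\nu_u^2=|x_u|^2/20+\Gamma(a_u+s_u)^2$. Lemma 2(ii) with $R=100$ gives $|V_u^\top x_u|\le0.17\,\nu_u$. The adjacency matrix between the keys of two cells has norm at most two. Together with Lemma 2(iv), this yields

$$|\langle x_u,M_{uu'}x_{u'}\rangle|\le\nu_u\nu_{u'}/12 .$$

Let $\bar\nu,\bar o,\bar\sigma$ be the largest values of the $\nu_u$, the detectors and the selectors, with $\bar o=\bar\sigma=0$ if $k=0$. Add the complementarity equations (11) for $x_u$ and $s_u$, and drop nonnegative terms. We obtain

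$$\nu_u^2/2\le\nu_u\big(\bar\nu/4+\bar o/B+O(h+\eta)\big).$$

The equations for the detectors and selectors give, in the same way,

$$\bar o\le2(\bar\nu+\bar\sigma/B+\eta),\qquad\bar\sigma\le2(\bar o+h+\eta).$$

Since $B$ is large, the first assertion follows.

A minimizer of $\langle Qz,z\rangle$ over the nonnegative unit vectors is an exact KKT point of $(Q-\lambda I,0)$, where $\lambda$ is the minimum value. If $\lambda\le1/40$, the first assertion with $h=\eta=0$ would give $z=0$. This proves (13). □

The next lemma is the main property of the construction.

**Lemma 5** *If $|\lambda|\le\delta$ and $z$ is a $\delta$-KKT point of $(Q-\lambda I,q)$, then the cell $u$ containing $\pi_*$ satisfies*

$$\langle v_{\pi_*},x_u\rangle\ge1-O(\delta),\qquad|x_u|=O(1).$$

**Proof** Here $h=1$. By Lemma 4, the quantities listed there, and hence all $\psi_u$, are $O(1)$. We may therefore omit $\lambda$ from (11) and $\chi_u$ from (12), at the cost of errors of norm $O(\delta)$. For a key $\pi$ in $u$, put $t_\pi=\langle\xi_\pi,x_u\rangle\in[0,a_u]$.

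*Step 1: a single cell.* Call the key $\pi=(u,\alpha)$ *selected* if, for every $\ell>\ell(u)$,

$$\sigma_{\ell\alpha_\ell}\ge1/5\qquad\text{and}\qquad\sigma_{\ell j}=0\quad\text{for }j\ne\alpha_\ell.\tag{14}$$

We claim that a selected key has the following two properties.

(a) $t_\pi\ge a_u-O(\delta)$.

(b) If $\pi=\pi_0$, or if $t_{\pi'}\ge1/4$ for a neighbour $\pi'$ of $\pi$, then $a_u\ge1$.

By (14), the vector $\mu_u$ vanishes on $I_\pi$, and its other coordinates are at least $1/(5\delta^2\sqrt K)$. Complementarity gives $\langle\mu_u,x_u\rangle=O(1)$, because all other terms in $\langle D_{x_u},x_u\rangle$ are $O(1)$. Hence the part $x'$ of $x_u$ outside $I_\pi$ satisfies $a(x')=O(\delta^2)$.

Apply Lemma 2(ii) with $R=1/\delta$ to $x'$, and Lemma 2(iii) to $x_u-x'$ and to $\xi_\pi$. It follows that

$$|V_{u,-\pi}^\top d|=O(\delta)\qquad\text{for }d\in\{x_u,\xi_\pi\}.$$

For these two vectors $d$, formulas (3) and (4) and Lemma 2 now give

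$$\Big\langle d,\ \sum_{u'\sim u}c_{uu'}M_{uu'}x_{u'}+[u=f_0]v_{\pi_0}\Big\rangle=\phi\,\langle\xi_\pi,d\rangle+O(\delta),$$

where

$$\phi=[\pi=\pi_0]+\sum_{u'\sim u}\ \sum_{\pi'\text{ in }u',\ \pi'\sim\pi}c_{uu'}t_{\pi'} .$$

Test the inequality in (11) with $\xi_\pi\ge0$, and use the complementarity equation for $x_u$. This yields

$$\frac{t_\pi}{20}+\psi_u\ge\phi-O(\delta),\qquad\frac{|x_u|^2}{20}+\psi_ua_u\le\phi t_\pi+O(\delta).\tag{15}$$

The conditions for $s_u$ give $\psi_u\ge1/20-O(\delta)$. If $s_u>0$, they also give $\psi_u\le1/20+O(\delta)$.

Multiply the first inequality in (15) by $t_\pi$ and subtract it from the second. Since $t_\pi^2\le(1+\delta)|x_u|^2$, we get $\psi_u(a_u-t_\pi)\le O(\delta)$. This proves (a).

Under the hypothesis of (b), we have $\phi\ge1/8$. Suppose that $a_u<1$. Then $t_\pi<1$, and (15) gives $\psi_u\ge3/40-O(\delta)$. This forces $s_u=0$. But then $\psi_u=1/20+\Gamma(a_u-1)<1/20$, a contradiction. This proves (b).

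*Step 2: the digits.* We construct digits $\alpha_k,\dots,\alpha_1$ satisfying (14) by descending induction. Suppose that the digits above position $\ell$ have been constructed. They determine $\alpha^{(\ell)}$, and the keys of this address in the legs of level $\ell$ are selected.

Call such a leg *on* if one of these keys in it has $t_\pi\ge1/4$, and *off* otherwise. Each leg has at least two cells. By (a) and (b), every cell $u$ of a leg that is on has $a_u\ge1$, and its selected key has $t_\pi\ge1-O(\delta)$. If the leg $(\ell,j)$ is off, (a) gives $a_{\ell j}\le1/3$.

Whenever $\sigma_{\ell j}>0$, complementarity and (12) imply

$$\sigma_{\ell j}\le o_{\ell j}-\sum_{i>j}o_{\ell i},$$

because the term $1/4$ absorbs the error. Apply this at the first index $j_0$ with a positive selector, if there is one, and use $\sigma_{\ell j}\le o_{\ell j}$ for $j>j_0$. We obtain $\sum_j\sigma_{\ell j}\le o_{\ell j_0}=O(1)$.

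Hence $D_{o_{\ell j}}=o_{\ell j}+1/2-a_{\ell j}+O(\delta)$. By (11), $o_{\ell j}=0$ if the leg is off, and $o_{\ell j}\ge1/2-O(\delta)$ if it is on.

Let $\alpha_\ell$ be the largest $j$ for which $(\ell,j)$ is on, or zero if there is none. Recall that $o_{\ell0}=1$. The last line of (12) gives the following.

- If $j>\alpha_\ell$, then $D_{\sigma_{\ell j}}\ge1/4$, so $\sigma_{\ell j}=0$.
- If $j<\alpha_\ell$, then $D_{\sigma_{\ell j}}\ge1/(3\delta)-O(1)$, so $\sigma_{\ell j}=0$.
- If $j=\alpha_\ell$, then $\sigma_{\ell j}\ge1/4-O(\delta)$.

Thus (14) holds at level $\ell$, and the induction is complete.

*Step 3: the address is the last one.* Let $\alpha$ be the resulting address, with $\alpha=0$ if $k=0$. All keys on its route are selected. If $\alpha=0$, the first of them is $\pi_0$. Otherwise the leg $L(\alpha)$ is on, by the definition of the digits, and its first selected key is adjacent to the first key of the route. In either case, (a) and (b) give $t_\pi\ge1-O(\delta)$ along the whole route. The error does not accumulate, since (b) gives $a_u\ge1$ anew in each cell.

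Suppose that $\alpha<b^k-1$, and let $\ell$ be the first position with $\alpha_\ell<b-1$. Then $L(\alpha+1)=(\ell,\alpha_\ell+1)$ and $(\alpha+1)^{(\ell)}=\alpha^{(\ell)}$. The last key of the route is therefore adjacent to a selected key of this leg. By (a) and (b), the leg is on, contrary to the choice of $\alpha_\ell$.

Hence $\alpha=b^k-1$ and $t_{\pi_*}\ge1-O(\delta)$. The conclusion follows from (3). □

## 5 Passing to the sphere

In this section we turn a quadratic program into an instance of (1). Direct homogenization may create stationary points unrelated to the program. We exclude them by adding blocks of geometrically decreasing order.

**Lemma 6** *Let $D\ge2$ and let $Q$ be a symmetric matrix of order $2^{D+1}$ satisfying (13) and $\|Q\|\le\Lambda$, where $\Lambda\ge20$. Let $|q|\le1$ and $0<\eta\le cD^{-3}$, and put $r=2^{D+2}$. There are a self-adjoint operator $\mathcal A$ on $\mathcal S^r$ and a map $X\mapsto z(X)$, which extracts $2^{D+1}$ fixed diagonal entries, with the following properties.*

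(i) *We have $\|\mathcal A\|\le2\Lambda$, and $\mathcal A$ maps diagonal matrices to diagonal matrices. Given $q$, a product with $\mathcal A$ costs one product with $Q$.*

(ii) *Let $X$ be a unit $\eta$-KKT point of $(\mathcal A-\lambda I,0)$ on $\mathcal S^r_+$. Then $|\lambda|\le\delta$. Moreover, a positive multiple of $z(X)$ is within distance $C\eta$ of a $C\Lambda\eta$-KKT point of $(Q-\lambda I,q)$ on the orthant.*

**Proof** Put $\gamma=\delta/2$, $\tau=1/(80D)$ and $\theta=30\eta$. Divide the $r$ indices into one special index and groups of sizes $2^i$, for $0\le i\le D+1$. Let $h$ be the special diagonal entry of $X$, let $X_i$ be the principal block of group $i$, and put $z=z(X)=\operatorname{diag}X_{D+1}$.

The special index has level $0$, and group $i$ has level $i$. The level of an entry is the larger of the levels of its row and column. Let $X^{(i)}$ be the part of $X$ of level $i$, and let $X_{\le i}$ be the principal submatrix of levels at most $i$. The latter is zero if $i<0$.

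For a symmetric matrix $Z$ of even order, let $\Pi Z$ be the sum of its two diagonal half-blocks $Z',Z''$. Both $\Pi$ and its adjoint preserve positive semidefiniteness, and $\|\Pi\|\le\sqrt2$. For any partition of a positive semidefinite matrix into two diagonal blocks $Z',Z''$, the off-diagonal block has squared norm at most $|Z'||Z''|$. Consequently, for $Z,X\succeq0$,

$$|\Pi Z|\ge|Z|/\sqrt2,\qquad|X_{\le0}|\le h+X_0,\qquad|X_{\le i}|\le|X_{\le i-1}|+|X_i|\quad(i\ge1).\tag{16}$$

Define $\mathcal A$ by

$$\begin{aligned}
\langle\mathcal AX,X\rangle={}&\langle Qz,z\rangle+\frac{|X^{(D+1)}|^2-|z|^2}{40}+\sum_{i=1}^Di\tau|X^{(i)}|^2\\
&+2\gamma^2h\langle q,z\rangle-2\gamma hX_0-2\theta\sum_{i=0}^D\langle X_i,\Pi X_{i+1}\rangle .
\end{aligned}\tag{17}$$

The last term has absolute value at most $3\theta|X|^2$, and (i) follows.

For (ii), write $Y=\mathcal AX-\lambda X+E\succeq0$, with $\langle X,Y\rangle=0$ and $|E|\le\eta$. Then

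$$|\langle\mathcal AX,X\rangle-\lambda|\le\eta.\tag{18}$$

The two diagonal entries of $Y$ of level zero give

$$\lambda h+\gamma X_0\le\gamma^2|z|+\eta,\qquad\lambda X_0+\gamma h\le\eta.\tag{19}$$

*Step 1: $\lambda\le-\gamma/2$.* Suppose otherwise. Adding the inequalities (19) gives $h+X_0\le2\gamma|z|+4\eta/\gamma$. Thus

$$\omega:=h+X_0+\frac{D\eta}\tau\le2\gamma|z|+\eta_1,\qquad\text{where }\eta_1=\frac{4\eta}\gamma+\frac{D\eta}\tau .$$

Let $j$ be the largest integer in $[0,D]$ with $j\tau\le\lambda$, and put $j=-1$ if $\lambda<0$. For $0\le i\le j$, positivity of the principal block $Y_i$ implies

$$(\lambda-i\tau)X_i+\theta\,\Pi X_{i+1}\preceq E_i .$$

If $0\preceq Z\preceq E_i$, then $|Z|\le|E_i|$. Hence $|X_i|\le\eta/\tau$ for $0\le i<j$, and $|X_{i+1}|\le1/20$ for $0\le i\le j$. By (16),

$$|X_{\le j-1}|\le\omega,\qquad|X_{\le j+1}|\le\omega+\tfrac1{10}\le\tfrac15 .$$

Since $|X|=1$, we have $j<D$. In particular, $\lambda<(j+1)\tau\le1/80$.

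We now estimate $\langle\mathcal AX,X\rangle-\lambda|X|^2$ using (17).

- The levels below $j$ contribute at least $-\omega^2$.
- Level $j$ contributes at least $-\tau/25$, and level $j+1$ contributes at least zero.
- By (13) and $D\ge2$, the higher levels contribute at least $\frac{24}{25}\tau+|z|^2/160$.
- The second line of (17) is at least $-2\gamma^2\omega|z|-\omega^2-3\theta$.

Since $2\omega^2+2\gamma^2\omega|z|\le25\gamma^2|z|^2+6\eta_1^2$ and $\gamma$ is small, (18) gives

$$\tfrac{23}{25}\tau\le\eta+3\theta+6\eta_1^2 .$$

This is false when $\eta\le cD^{-3}$ and $c$ is small.

*Step 2: $|\lambda|\le\delta$ and $h\ge1/4$.* From (17) and (18), we have $\lambda\ge-\gamma-2\gamma^2-3\theta-\eta\ge-2\gamma$. Multiply the inequalities (19) by $h$ and $X_0$, respectively, and add them. We obtain

$$|\lambda|(h^2+X_0^2)-2\gamma hX_0\ge-\gamma^2-2\eta .$$

Using (17) and (18) once more,

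$$|\lambda|(1-h^2-X_0^2)\le3\gamma^2+3\theta+3\eta .$$

As $|\lambda|\ge\gamma/2$, it follows that $h^2+X_0^2\ge3/4$. The first inequality in (19) gives $X_0\le2h+1/10$. Hence $h\ge1/4$.

*Step 3: recovering a KKT point.* The vector $y=\operatorname{diag}Y_{D+1}$ is nonnegative and satisfies

$$|(Q-\lambda I)z+\gamma^2hq-y|\le2\theta .$$

Let $X_{\rm off}$ and $Y_{\rm off}$ be the off-diagonal parts of $X$ and $Y$. By (17) and Step 1,

$$\langle X_{\rm off},Y_{\rm off}\rangle\ge\frac\gamma2|X_{\rm off}|^2-4\theta|X_{\rm off}|\ge-\frac{8\theta^2}\gamma .$$

Since $\langle X,Y\rangle=0$ and both diagonals are nonnegative, $\langle z,y\rangle\le8\theta^2/\gamma$.

In each coordinate, replace the smaller of $z_i,y_i$ by zero. This produces a complementary pair $z',y'$ with

$$|z-z'|^2+|y-y'|^2\le\langle z,y\rangle\le C\eta^2 .$$

The point $z'/(\gamma^2h)$ has the properties required in (ii). □

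## 6 Proofs of the main results

In this section we combine the preceding lemmas. The first two theorems follow from one statement with free parameters.

**Proposition 2** *There is a constant $C_1$ with the following property. Let $k,b,P,S$ be as in Sect. 4.1, and suppose that*

$$n\ge C_1^{k+1}bPS,\qquad\varepsilon^{-2}\ge C_1^{k+1}b^4S .$$

*Then $T_{\rm orth}(n,\varepsilon)$, $T_{\rm psd}(n,\varepsilon)$ and $T_{\rm qp}(n,\varepsilon)$ are at least $S/2$.*

**Proof** Draw $(Q,q)$ as in Sect. 4, and take $\Lambda,H$ from (10). It suffices to treat $\varepsilon=c_1/(\Lambda^2H)$, where $c_1$ is a small constant. We claim that, on the event of Lemma 2, each task has an admissible instance whose valid outputs have the following property.

(∗) A positive multiple of a fixed subvector of the output is within distance $\delta$ of a $\delta$-KKT point of $(Q-\lambda I,q)$, for some $|\lambda|\le\delta$.

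*The quadratic program.* Use $A=Q/\Lambda$ and the linear term $\tilde q=q/(\Lambda H)$. By (13), the objective is at least $-20/\Lambda\ge-1$, so the instance is admissible. Let $z$ be a valid output. Then

$$z'=(z-Az-\tilde q)^+,\qquad y=z'-z+Az+\tilde q$$

are nonnegative and complementary, with $|z-z'|\le\varepsilon$ and $|Az'+\tilde q-y|\le2\varepsilon$. Thus $Hz'$ is a $2\Lambda H\varepsilon$-KKT point of $(Q,q)$, and (∗) holds.

*The semidefinite cone.* Pad $Q$ by an identity block and $q$ by zeros, so that the dimension becomes the next power of two, say $2^{D+1}$. This preserves (13). Apply Lemma 6 to $Q$ and $q/H$, with

$$\eta=10\Lambda\varepsilon=\frac{10c_1}{\Lambda H}.$$

By (10), $D\le C\log(\Lambda H)$, so the condition on $\eta$ holds when $c_1$ is small. Use the operator $\mathcal A/(2\Lambda)$.

By Lemma 1, a valid output is within distance $2\varepsilon$ of a unit $\eta$-KKT point of $(\mathcal A-\lambda I,0)$. The multiple used in Lemma 6(ii) is $1/(\gamma^2h)\le C$. After multiplication by $H$, both the distance and the KKT error are at most $C\Lambda H\eta\le\delta$. Removing the padding gives (∗).

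*The orthant.* Restrict $\mathcal A/(2\Lambda)$ to diagonal matrices. By Lemma 6(i), an $\varepsilon$-stationary vector of this restriction, viewed as a diagonal matrix, is $\varepsilon$-stationary on the semidefinite cone. Thus (∗) holds again.

In all three cases the dimension, or the matrix order, is at most $n$ when $C_1$ is large. Each product is computed from $v_{\pi_0}$ and one round of the oracle in Sect. 3.2.

Let $x$ be the block of a valid output that belongs to the cell of $\pi_*$. By (∗) and Lemma 5, we have $x\ne0$ and $\langle v_{\pi_*},x\rangle\ge c_0|x|$, where $c_0>0$ does not depend on $\delta$. We may assume $c_0>\delta\ge\sqrt\rho$. If the output is treated as one further query, it therefore exposes $\pi_*$.

Suppose that an algorithm uses at most $S/2-1$ products. On inadmissible instances, stop it after the same number. By Lemma 2, it exposes $\pi_*$ at time $S/2$ with probability at least $0.9/2$. By Lemma 3 and (8), this probability is at most $0.1$, a contradiction. □

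**Proof of Theorem 1** The upper bounds were given in Sect. 2. For the lower bounds take $k=0$ and $b=\delta^{-2}$. Let $P=S$ be the largest even integer not exceeding $\varepsilon^{-2}/(C_1b^4)$. The dimension required by Proposition 2 is $C_1bP^2\le C\varepsilon^{-4}$, and $P/2\ge c\varepsilon^{-2}$. □

**Proof of Theorem 2** Again only the lower bound remains. Put $t=\sqrt{\log M}$, and let $b$ be the least positive integer power of $\delta^{-2}$ that is at least $e^t$. With $P=2kb+4$, both conditions of Proposition 2 follow from

$$C_2^{k+1}b^{k+5}\le M$$

for a suitable constant $C_2\ge1$. This inequality holds for $k=0$ when $M$ is large. Choose the largest $k$ for which it holds. Then $k\le t$, and by maximality

$$\frac S2\ge b^k>\frac M{C_2^{k+2}b^6}\ge Me^{-Ct}.\qquad\square$$

**Proof of Theorem 3** Take a key system with $k=0$ and two adjacent cells, each with $N$ coordinates and one key. Let the two keys be adjacent, with vectors $v,v'$, and reveal neither. Choose $S=\lfloor\rho_0^6n/2\rfloor$, so that $2N\le n$. On $\mathbb R_+^{2N}$ consider the quadratic form

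$$f(x,x')=\tfrac1{10}\big(|x|^2+|x'|^2+a(x)^2+a(x')^2\big)-2\langle x,(vv'^\top+G)x'\rangle .$$

Assume the conclusions of Lemma 2. The matrix of $f$ has norm at most $C$. At the uncentred key vectors we have $f(\xi,\xi')\le-1$ and $|\xi|^2+|\xi'|^2\le3$. After padding by zeros and dividing by $C$, the instance is admissible.

Lemma 2(iv) also gives

$$f(x,x')\ge\tfrac1{20}\big(|x|^2+|x'|^2\big)-2\langle v,x\rangle\langle v',x'\rangle .$$

Thus $f(x,x')<0$ implies $\langle v,x\rangle\langle v',x'\rangle>|x||x'|/20$. Since $\rho_0<1/20$, such an output exposes a key when treated as a query. As in Proposition 2, Lemma 3 shows that $S-1$ products do not suffice.

For $\mathcal S^n_+$, use the operator $X\mapsto\operatorname{Diag}(A\operatorname{diag}X)$, where $A$ is the matrix just constructed. This operator is admissible. Any positive semidefinite matrix with a negative value gives, through its diagonal, a nonnegative vector with a negative value for $A$. □

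## 7 Conclusions

Measured in operator–vector products, the $O(\varepsilon^{-2})$ bound for gradient projection is optimal in the worst case for quadratic forms on orthants and semidefinite cones, once dimension or matrix order $C\varepsilon^{-4}$ is allowed. For orthants of dimension at most $n$, the optimal complexity is $\min\{n,\varepsilon^{-2}\}^{1-o(1)}$ as this minimum tends to infinity. The same bounds hold for normalized quadratic programs with nonnegativity constraints. They apply to momentum, Krylov, quasi-Newton and sketching methods whenever these access the operator only through products. They do not exclude faster methods for structured operators.

Two gaps remain. We do not know whether the factor $\exp(C\sqrt{\log M})$ in Theorem 2 can be removed. Also, reading an operator on $\mathcal S^n$ takes $n(n+1)/2$ products, so our upper and lower bounds for the semidefinite cone do not match when $n$ is much smaller than $\varepsilon^{-2}$.
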